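\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[nocompress]{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\qv}{{\bf q}}
\newcommand{\dv}{{\bf d}}
\newcommand{\hv}{{\bf h}}
\newcommand{\yv}{{\bf y}}
\newcommand{\onev}{{\bf 1}}
\newcommand{\Phim}{\boldsymbol{\Phi}}
\newcommand{\Ac}{{\cal A}}
\newcommand{\Bc}{{\cal B}}
\newcommand{\Gc}{{\cal G}}
\newcommand{\Pc}{{\cal P}}
\newcommand{\Uc}{{\cal U}}
\newcommand{\Xc}{{\cal X}}
\newcommand{\Yc}{{\cal Y}}
\newcommand{\Ikn}{I_{\rm kn}}
\newcommand{\Jkn}{J_{\rm kn}}
\newcommand{\Jtie}{J_{\rm tie}}
\newcommand{\qmed}{q_{\rm med}}
\def\Tran{^\mathsf{T}}

\begin{document}

\title{PAC Ranking with Heterogeneous Workers:\\ The Exact Price of Unknown Reliabilities}
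\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We study how many pairwise comparisons a non-adaptive algorithm needs in order
to rank $N$ objects when the workers have unequal and unknown reliabilities.
Nordio, Tarable and Leonardi showed that $O(N\epsilon^{-2}\log(N/\delta))$
comparisons give an $(\epsilon,\delta)$-PAC ranking. We determine the minimum up
to a factor $1+o(1)$, as $N\to\infty$ and $\epsilon,\delta\to0$ at arbitrary
rates. The result holds whenever each worker answers at most $m=o(N)$ questions,
of which $o(\epsilon^{-2})$ concern any one object, and in several further
regimes. The minimum is the largest of three explicit terms, and it undergoes
phase transitions in $\log m/\log N$. For some crowds, unknown reliabilities cost
nothing once $m$ exceeds a critical power of $N$. For others, a gap remains at
every such load. The lower bound holds for every admissible assignment of pairs
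to workers, and it is attained by a new algorithm, PACE.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction and related work}

\IEEEPARstart{T}{his} paper concerns the cost of ordering a set of objects from
pairwise preferences collected from a crowd. The workers in a crowd differ in
their ability to tell two objects apart, so their answers deserve different
weights. These weights have to be learned from the answers themselves, and each
worker gives only a limited number of them. We ask how much this learning can
save, and how many answers per worker it takes.

When all workers behave alike, the order of the cost is well understood. In the
probably approximately correct (PAC) framework it is
$N\epsilon^{-2}\log(N/\delta)$ for adaptive algorithms~\cite{ren,saha}, and a
non-adaptive least-squares (LS) method reaches the same order~\cite{ls}. A sharp
constant is known for a related problem. For the Bradley-Terry-Luce (BTL) model
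on an Erd\H{o}s-R\'enyi graph, Chen, Gao and Zhang~\cite{cgz} found the exact
threshold for recovering the best $s$ objects, which is proportional to
$(\sqrt{\log s}+\sqrt{\log(N-s)})^2$.

For unequal workers we use the model of Jin et al.~\cite{jin}, in which each
worker scales the quality differences by her own reliability. They bound the
Euclidean error of an alternating gradient method. Later work proves asymptotic
normality of the estimates~\cite{xu,yu} and convergence of an EM
algorithm~\cite{shejole}. Other kinds of heterogeneity are studied in~\cite{wu},
where the algorithm is adaptive and errors do not depend on quality differences,
and in~\cite{aiyer}, where users have different utilities.

The closest work is that of Nordio, Tarable and Leonardi~\cite{quite}, who
introduced the QUITE algorithm. Their main guarantee~\cite[Sect.~4.3]{quite} is
that one iteration of QUITE is $(\epsilon,\delta)$-PAC with
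$O(N\epsilon^{-2}\log(N/\delta))$ comparisons. The constant is not identified.
Moreover, that iteration uses no estimate of any worker's reliability, so the
benefit of such estimates is shown only by simulation. Since this benefit does
not change the order of the cost, it can only be seen in the constant. To our
knowledge, the constant has not been determined before.

Our contributions are as follows.
\begin{itemize}
\item We prove three lower bounds on the number of comparisons. They hold for
arbitrary non-adaptive assignments, and they depend on the number $m$ of answers
that a worker may give.
\item We give an algorithm, PACE, whose cost is $1+o(1)$ times the largest of the
three. This replaces the order-optimality result of~\cite{quite} with the exact
asymptotic complexity (Proposition~\ref{prop:main}).
\item We deduce the worst-case value of estimating reliabilities. In the regime of
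Section~\ref{sec:examples}, it is nil for $m=N^{o(1)}$ and grows with
$\log m/\log N$. An explicit inequality decides whether it ever equals the value
of knowing the reliabilities.
\end{itemize}

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:lower} states
the lower bounds. Section~\ref{sec:alg} presents PACE and the main result.
Section~\ref{sec:examples} evaluates the result for two crowds, and
Section~\ref{sec:conclusion} lists what remains open. The two bounds are proved
in the appendices.

\subsection{Mathematical notation}
Vectors and matrices are in boldface, sets are calligraphic, and $\onev$ is the
all-ones vector. We write $x_+=\max\{x,0\}$ and
\[
\ell=\ln(1/\delta),\qquad L=\ln(N/\delta).
\]
Limits are taken along any sequence of parameters with $N\to\infty$,
$\epsilon\to0$ and $\delta\to0$, and $a\sim b$ means $a/b\to1$. The letters $c$
and $C$ denote positive constants, which may change from line to line but not
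along the sequence.

\section{System description\label{sec:model}}

The objects have unknown qualities $\qv\in[0,1]^N$; any bounded range can be
rescaled to this one. Worker $k$ has an unknown reliability $\rho_k$. When she
compares objects $i$ and $j$, she prefers $i$ with probability
\[
F\big(\rho_k(q_i-q_j)\big).
\]
Given the reliabilities, all answers are independent, including the answers to a
repeated question. The function $F:\mathbb{R}\to(0,1)$ is twice continuously
differentiable, with $F'>0$ and $F(-x)=1-F(x)$. This covers the BTL model, where
$F$ is logistic, and the Thurstone model, where $F$ is the normal distribution
function.

The reliabilities are i.i.d., with a law $\mu$ on a bounded interval
$[0,\rho_{\max}]$ and mean $\bar\rho>0$. As in~\cite{quite}, $F$ and $\mu$ are
fixed and known. A random worker obeys the law
\[
G(d)=\int F(\rho d)\,\mu(\dd\rho),
\]
whose derivative is bounded away from zero on $[-1,1]$.

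A non-adaptive algorithm chooses all pairs and their assignment to workers,
possibly at random, before it sees any answer. It may use any number of workers.
Let $n_{ik}$ be the number of comparisons of worker $k$ that involve object $i$,
and let $n_i=\sum_k n_{ik}$. We say that $k$ \emph{meets} $i$ if $n_{ik}>0$. The
assignment is subject to two integer limits $1\le D\le m$, which may vary with
$N$.
\begin{itemize}
\item \textbf{Load:} each worker answers at most $m$ comparisons.
\item \textbf{Multiplicity:} $n_{ik}\le D$ for all $i$ and $k$.
\end{itemize}
For $D=m$ the second limit is void. If each worker evaluates distinct edges of a
graph of degree $D$, as in the experiments of~\cite{quite}, both limits hold with
$m\le ND/2$.

An algorithm is $(\epsilon,\delta)$-PAC if, for every $\qv$, with probability at
least $1-\delta$ it ranks $i$ above $j$ whenever $q_i>q_j+\epsilon$. The
probability is over the assignment, the reliabilities and the answers. We denote
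by $T^*$ the least $T$ for which some such algorithm, obeying both limits, always
uses at most $T$ comparisons.

\section{Lower bounds on the number of comparisons\label{sec:lower}}

Suppose that a worker whose reliability has law $\nu$ compares one object with
$r$ opponents, at quality differences $\dv=(d_1,\dots,d_r)$. Code a win of the
object by $+1$ and a loss by $-1$. The law of her answers $\yv\in\{\pm1\}^r$, and
its derivative with respect to the quality of the object, are
\[
p_\nu(\yv|\dv)=\int\prod_{l=1}^rF(y_l\rho d_l)\,\nu(\dd\rho),\qquad
\dot p_\nu(\yv|\dv)=\frac{\dd}{\dd z}\,p_\nu(\yv|\dv+z\onev)\Big|_{z=0}.
\]
The corresponding score and Fisher information are
\begin{equation}\label{eq:score}
\psi_\nu(\yv|\dv)=\frac{\dot p_\nu(\yv|\dv)}{p_\nu(\yv|\dv)},\qquad
I(\dv;\nu)=\sum_{\yv}\frac{\dot p_\nu(\yv|\dv)^2}{p_\nu(\yv|\dv)}.
\end{equation}
We write $\rho$ in place of $\nu$ for a point mass at $\rho$. Let
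$I_r(d)=I(d\onev;\mu)$ be the information in $r$ answers at distance $d$ from one
worker of unknown reliability. In particular, $I_1=(G')^2/(G(1-G))$. If the
reliability is known, one answer carries on average the information
\[
\Ikn(d)=\int\frac{\rho^2F'(\rho d)^2}{F(\rho d)(1-F(\rho d))}\,\mu(\dd\rho).
\]
These functions are even and continuous. Hiding $\rho$ cannot increase
information, so $I_r\le r\Ikn$. Define
\[
\Jkn=\min_{0\le d\le1}\Ikn(d),\qquad
J_D=\max_{\pi}\min_{0\le d\le1}\sum_{r=1}^D\pi_r\frac{I_r(d)}r,\qquad
\Jtie=4F'(0)^2\bar\rho^{\,2},
\]
where $\pi$ ranges over the probability vectors on $\{1,\dots,D\}$. At distance
zero the score is $2F'(0)\bar\rho\sum_ly_l$, so $I_r(0)=r\Jtie$. Hence
\[
0<J_1\le J_D\le\min\{\Jkn,\Jtie\}.
\]

The difficulty of separating a group of $s$ objects from a group of $t$ objects is
measured by
\begin{equation}\label{eq:Lambda}
\Lambda(s,t)=\max_{0\le z\le\ell}\Big(\sqrt{\ln s+z}+\sqrt{\ln t+\ell-z}\Big)^2.
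\end{equation}
For $\ell=0$ this is the expression in~\cite{cgz}, and
$\Lambda(s,s)=2\ln(s^2/\delta)$. Put $s_2=\max\{1,N/m\}$ and
$s_3=\min\{N,s_2/\epsilon^2\}$, and define
\begin{equation}\label{eq:terms}
T_1=\frac{N\Lambda(N,N)}{\epsilon^2\Jkn},\qquad
T_2=\frac{N\Lambda(s_2,s_2)}{\epsilon^2J_D},\qquad
T_3=\frac{N\Lambda(s_3,N)}{\epsilon^2\Jtie},\qquad
T_0=\max\{T_1,T_2,T_3\}.
\end{equation}
Both $T_1$ and $T_0$ are of order $NL/\epsilon^2$.

\begin{proposition}\label{prop:lower}
The following bounds hold.
\begin{itemize}
\item[(a)] $T^*\ge T_1-o(T_0)$ for all $m$ and $D$, even if the reliabilities are
revealed once the assignment is fixed.
\item[(b)] $T^*\ge T_2-o(T_0)$ if $m=o(N)$, and either $D\epsilon^2\to0$ or $\mu$
has a density.
\item[(c)] $T^*\ge T_3-o(T_0)$ if $m=O(N)$ and $D\epsilon^2\to0$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:lower}.
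\end{IEEEproof}

Each bound comes from an instance in which most objects have the same quality.
In~(a), two large groups, about $\epsilon$ apart, lie at the least informative
distance from this bulk. In~(b), the two groups have somewhat fewer than $N/m$
objects. A worker then rarely meets two of them, and her answers within the bulk
are coin flips that say nothing about her. In~(c), somewhat fewer than $s_3$
objects lie about $\epsilon$ above the bulk. A worker may meet many of them, but
the gap is too small to reveal her reliability.

\section{Ranking algorithms\label{sec:alg}}

\subsection{Earlier algorithms}
The first iteration of QUITE~\cite{quite} applies $G^{-1}$ to the fraction of wins
on each edge and fits the qualities by LS. Later iterations alternate between
estimates of the reliabilities and of the distances. We take the inversion of $G$
from QUITE and use it for a pilot estimate.

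We then apply Le Cam's one-step correction~\cite[Sect.~5.7]{vdv}. Refining a
rough ranking estimate one coordinate at a time appears in~\cite{chensuh}, and
testing workers on pairs with known answers is standard in crowdsourcing
(see, e.g.,~\cite{crowdbt}). Our test pairs, however, are known only
approximately. A small error in a worker's reliability can bias the estimate of a
large distance by much more than $\epsilon$. Rule~\eqref{eq:rule} below prevents
this.

\subsection{The PACE algorithm}
The Pilot And Calibration Estimator (PACE) has a slack parameter $\xi\in(0,1)$
and a small parameter $\eta>0$, with $1/\eta$ an integer. Let $\pi$ attain $J_D$,
and put
\[
T'=(1+\xi)T_0,\qquad m'=\min\{m,\lfloor N/\ln N\rfloor\}.
\]
We call the load \emph{large} if $m'\ge L^2$, and \emph{small} otherwise.

\subsubsection{Assignment of pairs to workers}
The three parts below are all fixed before any answer is seen.
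\begin{enumerate}
\item \emph{Test pairs.} Draw $M$ disjoint pairs of objects uniformly at random,
where $M=\lfloor\eta m'\rfloor$ for a large load and $M=0$ for a small one. Their
members are the \emph{test objects}. The other objects are \emph{ordinary}.
\item \emph{Pilot.} Compare each $i\ne N$ with object $N$, using a new worker for
every comparison. Do this $\lceil\eta L/\epsilon^2\rceil$ times if $i$ is
ordinary, and $\lceil\eta^{-6}L/\epsilon^2\rceil$ times if it is a test object.
\item \emph{Main workers.} A \emph{block} of type $r\le D$ consists of $w_r$
objects, each of which takes part in $r$ comparisons.
\begin{itemize}
\item For a large load, $w_r=r+1$, every pair in the block is compared once, and
we put $b_r=\lfloor m'/(rw_r)\rfloor$.
\item For a small load, $w_r=2$, the pair is compared $r$ times, and we put
$b_r=1$.
\end{itemize}
Hire $\lceil2\pi_rT'/(rw_rb_r)\rceil$ workers of type $r$. Each receives all test
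pairs, together with $b_r$ disjoint blocks of type $r$. Her blocks are drawn
uniformly from the ordinary objects, independently of those of the other workers.
\end{enumerate}

\subsubsection{Pilot estimates and worker calibration}
Let $\widehat p_i$ be the fraction of pilot comparisons won by $i\ne N$, clipped
to $[G(-1),G(1)]$. Set $\tilde q_i=G^{-1}(\widehat p_i)$ and $\tilde q_N=0$.
Number the test pairs so that their estimated differences satisfy
$|\tilde d_1|\ge\dots\ge|\tilde d_M|$. Let $M_0$ be the first index with
\begin{equation}\label{eq:M0}
M_0\,\tilde d_{M_0}^{\,2}\ge\eta^{-2}\qquad\text{and}\qquad|\tilde d_{M_0}|\ge\epsilon/4,
\end{equation}
and put $\Delta=|\tilde d_{M_0}|$. If there is no such index, put $M_0=\Delta=0$.
From the test answers $y_{e,k}\in\{\pm1\}$ of main worker $k$, form the posterior
\[
\nu_k(\dd\rho)\propto\mu(\dd\rho)\prod_{e\le M_0}F(y_{e,k}\,\rho\,\tilde d_e).
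\]

\subsubsection{Estimates of the qualities}
Suppose that an ordinary object $i$ lies in a block of worker $k$, with opponents
$j_1,\dots,j_r$ and outcomes $\yv$. Let
$\tilde\dv=(\tilde q_i-\tilde q_{j_l})_{l\le r}$ and
\begin{equation}\label{eq:rule}
\psi_{ik}=\begin{cases}
\psi_{\nu_k}(\yv|\tilde\dv)&\text{if }\|\tilde\dv\|_\infty<\Delta/\eta,\\
\psi_{\mu}(\yv|\tilde\dv)&\text{otherwise.}
\end{cases}
\end{equation}
Thus the posterior is used only at distances that are not much larger than those
on which it was learned. If $k$ does not meet $i$, put $\psi_{ik}=0$. Finally,
with the convention $0/0=0$, set
\begin{equation}\label{eq:onestep}
\widehat q_i=\tilde q_i+\frac{\sum_k\psi_{ik}}{\sum_k\psi_{ik}^2}.
\end{equation}
Test objects keep $\widehat q_i=\tilde q_i$. PACE ranks the objects by decreasing
$\widehat q_i$.

\subsection{Theoretical guarantees for PACE}

\begin{proposition}\label{prop:upper}
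For all $m$ and $D$ we have $T^*\le(1+o(1))T_0$. If $D=1$ or the load is large,
this is achieved without giving any worker the same pair twice. If the
reliabilities are revealed, $(1+o(1))T_1$ comparisons suffice.
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{proposition}[Main result]\label{prop:main}
Assume both of the following.
\begin{itemize}
\item[(i)] Either $m=o(N)$, or $m=O(N)$ and $\ln(1/\delta)=o(\ln N)$.
\item[(ii)] Either $D\epsilon^2\to0$, or $\mu$ has a density and $\Jtie\ge\Jkn$.
\end{itemize}
Then
\[
T^*\sim\frac N{\epsilon^2}\max\left\{\frac{2\ln(N^2/\delta)}{\Jkn},\;
\frac{2\ln(s_2^2/\delta)}{J_D},\;\frac{\Lambda(s_3,N)}{\Jtie}\right\}.
\]
With revealed reliabilities, the minimum number of comparisons is
$(1+o(1))T_1$, for all $m$ and $D$.
\end{proposition}
\begin{IEEEproof}
By Propositions~\ref{prop:lower}(a) and~\ref{prop:upper}, it remains to show that
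$T^*\ge\max\{T_2,T_3\}-o(T_0)$. Passing to a subsequence, we may assume that
$m=o(N)$ or that $m/N$ is bounded away from zero. In the first case
Proposition~\ref{prop:lower}(b) applies. In the second, (i) gives $T_2=o(T_0)$.
If $D\epsilon^2\to0$, Proposition~\ref{prop:lower}(c) applies. Otherwise
$\Jtie\ge\Jkn$, so that $T_3\le T_1$.
\end{IEEEproof}

\section{Numerical examples\label{sec:examples}}

Fix $D$. Let $\epsilon$ and $\delta$ vanish as $N^{-o(1)}$, and let
$m=N^{\gamma+o(1)}=O(N)$ with $0\le\gamma\le1$. Proposition~\ref{prop:main}
becomes
\begin{equation}\label{eq:gamma}
T^*\sim K(\gamma)\,\frac{N\ln N}{\epsilon^2},\qquad
K(\gamma)=\max\left\{\frac4{\Jkn},\;\frac{4(1-\gamma)}{J_D},\;
\frac{(1+\sqrt{1-\gamma})^2}{\Jtie}\right\}.
\end{equation}
Since $K(0)=4/J_D$, a subpolynomial load is no better than the load $m=D$. Unknown
reliabilities cost nothing exactly when
\[
1-\gamma\le J_D/\Jkn\qquad\text{and}\qquad(1+\sqrt{1-\gamma})^2\le4\Jtie/\Jkn .
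\]
Some $\gamma\le1$ has this property if and only if $\Jkn\le4\Jtie$. We now
evaluate~\eqref{eq:gamma} numerically for the BTL model with $D=1$.

\subsection{Uniform reliabilities}
The experiments in~\cite{quite} take $\mu$ uniform on $[1,20]$. Here
$\Jkn\approx0.0828$, $J_1\approx0.0579$ and $\Jtie\approx27.6$, so
\[
K(\gamma)\approx\max\{48.3,\;69.1(1-\gamma)\}.
\]
The critical load is about $N^{0.30}$. Above it, PACE is asymptotically as cheap
as any non-adaptive algorithm, even one that has no limits on the assignment and
is told the reliabilities afterwards. This crowd also satisfies the second
alternative in~(ii), so Proposition~\ref{prop:main} holds for it with no limit on
multiplicity, that is, with $D=m$.

\subsection{A crowd with many spammers}
Let $\rho=1$ with probability $\phi$, and $\rho=0$ otherwise. Then
$\Jkn=\phi F'(1)$ and $\Jtie=\phi^2/4$. For $\phi=0.1$,
\[
K(\gamma)\approx\max\big\{203,\;2581(1-\gamma),\;400(1+\sqrt{1-\gamma})^2\big\}.
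\]
The third term takes over at $\gamma\approx0.58$. Raising the load lowers the
constant from about $2581$ to $400$, but not to the value $203$ of known
reliabilities. For small $\phi$ the remaining ratio is $F'(1)/\phi$, which is
unbounded.

\section{Conclusion\label{sec:conclusion}}

We have found the exact asymptotic cost of non-adaptive PAC ranking with
heterogeneous workers, and with it the worst-case value of estimating their
reliabilities. The upper bound holds for every load and multiplicity. We have not
shown that it is always tight outside the hypotheses of
Proposition~\ref{prop:main}. The main open cases are loads of order $N$ with
polynomially small $\delta$, and crowds with many spammers in which one worker may
meet an object $\epsilon^{-2}$ times or more. We also leave open whether the fully
iterated QUITE attains the optimal constant, and what adaptive algorithms can
gain.

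\appendices

\section{Proof of Proposition~\ref{prop:lower}\label{app:lower}}

The proof uses a truncated second moment of likelihood ratios, a device familiar
from sparse detection~\cite{ingster}. The additional difficulty here is that
different objects are coupled through the workers they share.

\subsection{Likelihood ratios}
In this subsection and the next, the assignment and the decoder are deterministic.
Each worker may have her own prior on $[0,\rho_{\max}]$, and all bounds are
uniform in these priors. Let $\PP_\qv$ be the law of the answers,
$R_\hv=\PP_{\qv+\hv}/\PP_\qv$ the likelihood ratio, $S_i=\partial_i\ln\PP_\qv$ the
score, and $\Phim(\qv)$ the Fisher matrix. A superscript $k$ refers to the answers
of worker $k$ alone, so that $R_\hv=\prod_kR^k_\hv$ and $\Phim=\sum_k\Phim^k$.
Expectations, and norms of random variables, are under $\PP_\qv$.

\begin{lemma}\label{lem:one}
Let $\qv$ and $\qv+\hv$ lie in $[0,1]^N$. Suppose that at most $v$ comparisons of
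worker $k$ involve the support of $\hv$, and let $\chi\ge\|\hv\|_\infty\sqrt v$.
If $\chi\le1$, then for each fixed $p\ge1$,
\begin{equation}\label{eq:norms}
\|R^k_\hv-1\|_p\le C\chi,\quad\|1/R^k_\hv\|_p\le C,\quad
\|S^k_i\|_p\le C\sqrt{n_{ik}},\quad
\|\partial_iR^k_\hv-S^k_i\|_p\le C\chi\sqrt{n_{ik}},
\end{equation}
where $\partial_i$ acts on $h_i$. For every $\chi$,
\begin{equation}\label{eq:cont}
|\Phi^k_{ii}(\qv+\hv)-\Phi^k_{ii}(\qv)|\le C\chi n_{ik}.
\end{equation}
In particular, $|I_r(d)-I_r(d')|\le Cr^{3/2}|d-d'|$ for $d,d'\in[0,1]$.
\end{lemma}
\begin{IEEEproof}
We drop the superscript. Suppose first that $\rho$ is known. Then $\ln R_\hv$ is a
sum of at most $v$ independent terms, each of size $O(\|\hv\|_\infty)$ and mean
$O(\|\hv\|_\infty^2)$. Hoeffding's lemma gives $\|\ln R_\hv\|_p\le C\chi$ and
$\|R_\hv^{\pm1}\|_p\le C$. Together with $|R-1|\le(1+R)|\ln R|$, this proves the
first two bounds. The third holds because $S_i$ is a sum of $n_{ik}$ bounded,
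centered, independent terms. For the fourth, write
\[
\partial_iR_\hv-S_i=R_\hv\big(S_i(\qv+\hv)-S_i(\qv)\big)+(R_\hv-1)S_i,
\]
and use
$|S_i(\qv+\hv)-S_i(\qv)|\le C\|\hv\|_\infty\min\{v,n_{ik}\}\le C\chi\sqrt{n_{ik}}$.

If $\rho$ is unknown, then $R_\hv$, $\partial_iR_\hv$ and $S_i$ are the
conditional expectations, given the answers, of their known-$\rho$ versions.
Jensen's inequality gives~\eqref{eq:norms}.

Finally, $\Phi_{ii}(\qv+\hv)=\EE[(\partial_iR_\hv)^2/R_\hv]$ and
$\Phi_{ii}(\qv)=\EE[S_i^2]$. For $\chi\le1$, \eqref{eq:cont} follows
from~\eqref{eq:norms} and H\"older's inequality. For $\chi>1$, it follows from
$\Phi_{ii}\le Cn_{ik}$.
\end{IEEEproof}

Now fix a set of \emph{special} objects such that
\begin{equation}\label{eq:short}
\epsilon^2\max\{n_{ik}:\ i\text{ special},\ k\text{ any worker}\}\to0 .
\end{equation}
Fix a constant $C_0$, and call a special object \emph{light} if
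$n_i\epsilon^2\le C_0L$. A \emph{perturbation} is a vector $\hv$ supported on at
most two light objects, with $\|\hv\|_\infty\le2\epsilon$ and
$\qv+\hv\in[0,1]^N$. Write $|\hv|^2=\hv\Tran\Phim(\qv)\hv$.

\begin{lemma}\label{lem:many}
\begin{itemize}
\item[(i)] For perturbations $\hv_1,\hv_2,\hv_3$ and numbers $|\lambda_l|\le2$,
\[
\ln\EE\prod_lR_{\hv_l}^{\lambda_l}
=\frac12\Big|\sum_l\lambda_l\hv_l\Big|^2-\frac12\sum_l\lambda_l|\hv_l|^2+o(L).
\]
\item[(ii)] The restriction of $\Phim$ to the light objects has operator norm
$O(L/\epsilon^2)$.
\item[(iii)] Let $\hv_0$ be a perturbation, and let $\hv_1,\hv_2,\dots$ be
perturbations with pairwise disjoint supports. Then
$\EE[R_{\hv_0}R_{\hv_l}]>\ee$ for at most $CL^2$ indices $l\ge1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Put $f_l^k=R^k_{\hv_l}-1$, which has mean zero.

(i) Let $v_k$ count the comparisons of $k$ that involve one of the three supports,
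and let $\chi_k=2\epsilon\sqrt{v_k}$. Then $\max_k\chi_k\to0$ and
$\sum_k\chi_k^2=O(L)$. Expand $\prod_lx_l^{\lambda_l}$ to second order at $\onev$.
The remainder is at most $C\sum_l|x_l-1|^3\prod_l(x_l+1/x_l)^5$,
so~\eqref{eq:norms} gives
\[
\EE\prod_l(R^k_{\hv_l})^{\lambda_l}
=1+\frac12\EE\Big(\sum_l\lambda_lf_l^k\Big)^2
-\frac12\sum_l\lambda_l\EE(f_l^k)^2+O(\chi_k^3).
\]
Integrating the last bound of~\eqref{eq:norms} along the segment from $\bf0$ to
$\hv_l$ gives $\|f_l^k-\sum_ih_{l,i}S_i^k\|_2=O(\chi_k^2)$. Hence
$\EE[f_l^kf_{l'}^k]=\hv_l\Tran\Phim^k\hv_{l'}+O(\chi_k^3)$. Take logarithms and
sum over $k$.

(ii) Revealing the reliabilities increases $\Phim$ in the semidefinite order.
Thus, summing over all comparisons $(i,j)$,
\[
{\bf x}\Tran\Phim{\bf x}\le C\sum_{(i,j)}(x_i-x_j)^2\le2C\sum_in_ix_i^2 .
\]

(iii) Let $\langle f_l,f_{l'}\rangle=\sum_k\EE[f_l^kf_{l'}^k]$. Then
$\EE[R_{\hv_0}R_{\hv_l}]=\prod_k(1+\EE[f_0^kf_l^k])\le\exp\langle f_0,f_l\rangle$.
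By Jensen's inequality, the Gram matrix of $f_1,f_2,\dots$ is at most its
known-$\rho$ version in the semidefinite order.

For known $\rho$, $\EE[R^k_{\hv_l}R^k_{\hv_{l'}}]$ is a product of factors
$1+O(\epsilon^2)$, one for each comparison of $k$ that involves both supports.
By~\eqref{eq:short}, the $(l,l')$ entry of the known-$\rho$ Gram matrix is
therefore $O(\epsilon^2)$ times the total number of such comparisons. A comparison
involves at most two of the disjoint supports. So the absolute row sums, and hence
the operator norm, are $O(L)$. It follows that
$\sum_{l\ge1}\langle f_0,f_l\rangle^2\le CL\langle f_0,f_0\rangle\le CL^2$, which
proves the claim.
\end{IEEEproof}

\subsection{A change of measure over many pairs}
Let $\epsilon'=(1+1/N)\epsilon$. Suppose that the special objects form a set $\Ac$
of $s$ objects with quality $x+\epsilon'$ and a set $\Bc$ of $t$ objects with
quality $x$, where $1\le s\le t$ and $t\to\infty$. Let $\theta\in[0,1]$. For
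$(i,j)\in\Ac\times\Bc$, denote by $R_i$, $R_j$ and $R_{ij}$ the likelihood ratios
for moving $i$, $j$, or both, to the quality $x+(1-\theta)\epsilon'$.

We also allow the decoder to see side information that is independent of the
answers. For light $i$, let $V_i$ be mutually independent functions of this
information, with $\EE V_i=1$ and $0\le V_i\le\ee^{o(L)}$ uniformly. These are
needed only in Appendix~\ref{app:density}; until then, $V_i\equiv1$. Let
$\QQ_{ij}$ be the law with density $R_{ij}V_iV_j$.

Given $\Phi_0=O(L/\epsilon^2)$, call $(i,j)$ \emph{confusable} if both objects are
light, $\Phi_{ii}(\qv)\le\Phi_0$, $\Phi_{jj}(\qv)\le\Phi_0$, and the decoder ranks
$j$ above $i$ with $\QQ_{ij}$-probability at least $1/2$. Put
\[
a=\theta^2\Phi_0\epsilon^2/2,\qquad b=(1-\theta)^2\Phi_0\epsilon^2/2 .
\]

\begin{lemma}\label{lem:change}
Fix $c_0,\zeta>0$. If at least $c_0st$ pairs are confusable, then eventually
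\[
\PP_\qv(\text{error})\ge c\,\big(1+\ee^{a+\zeta L}/s\big)^{-1}
\big(1+\ee^{b+\zeta L}/t\big)^{-1}.
\]
If $\theta=0$ and all $V_i\equiv1$, the factor that contains $s$ can be omitted.
\end{lemma}
\begin{IEEEproof}
Let $\kappa>0$ be a constant, small compared with $\zeta^2$. Join two light objects
if $\epsilon^2|\Phi_{ii'}|>\kappa L$. By Lemma~\ref{lem:many}(ii), the degrees of
this graph are bounded by a constant $C_1$, so at most $C_1s=o(st)$ confusable
pairs are adjacent. Select each light object with probability $1/2$, and discard
those with a selected neighbor. A non-adjacent pair survives with probability at
least $4^{-1-C_1}$. Hence some independent set contains a family $\Pc$ of at least
$cst$ confusable pairs. On this set, the off-diagonal entries of $\Phim$
contribute only $O(\kappa L)$ in Lemma~\ref{lem:many}(i).

For $(i,j)\in\Pc$, define the event
\[
\Gc_{ij}=\big\{R_i\le\ee^{a+\zeta L/2},\ R_j\le\ee^{b+\zeta L/2},\
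R_{ij}\le\ee^{a+b+\zeta L/2}\big\}.
\]
With $\lambda=\sqrt\kappa$, Lemma~\ref{lem:many}(i) gives
$\ln\EE[R_{ij}R_i^\lambda]\le\lambda(1+\lambda)a+O(\kappa L)$. By Markov's
inequality, the first condition fails under $\QQ_{ij}$ with probability at most
$\exp(-\sqrt\kappa\,\zeta L/2+O(\kappa L))=o(1)$. The other two conditions are
treated in the same way, using $\EE[R_{ij}R_j^\lambda]$ and
$\EE[R_{ij}^{1+\lambda}]$. Ranking $j$ above $i$ is an error for $\qv$. Therefore
\begin{equation}\label{eq:first}
Z=\sum_{(i,j)\in\Pc}R_{ij}V_iV_j1_{\Gc_{ij}}\qquad\text{satisfies}\qquad
\EE[Z1_{\rm error}]\ge|\Pc|/4 .
\end{equation}

We bound the terms of $\EE Z^2$, indexed by $(i,j)$ and $(i',j')$. The $V$'s
contribute a factor $1$ if the two pairs are disjoint, and at most $\ee^{o(L)}$
otherwise.
\begin{itemize}
\item If the pairs are equal, the term is at most $\ee^{a+b+\zeta L}$.
\item If they share only $i$, then on $\Gc_{ij}$ we have
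$R_{ij}R_{ij'}\le\ee^{a+\zeta L/2}R_{ij}R_{ij'}/R_i$. The last ratio has mean
$\ee^{O(\kappa L)}$ by Lemma~\ref{lem:many}(i). So the term is at most
$\ee^{a+\zeta L}$.
\item If they share only $j$, the term is likewise at most $\ee^{b+\zeta L}$.
\item If they are disjoint, the term is at most
$\ee^{O(\kappa L)}\le\ee^{\zeta L/2}$. Split $\Ac\times\Bc$ into $t$ matchings and
apply Lemma~\ref{lem:many}(iii) to each. For fixed $(i,j)$, all but $CtL^2$ of
these terms are then at most $\ee$.
\end{itemize}
Summing gives
\[
\frac{\EE Z^2}{s^2t^2}\le\frac{\ee^{a+b+\zeta L}}{st}+\frac{\ee^{a+\zeta L}}s
+\frac{\ee^{b+\zeta L}}t+\frac{CL^2\ee^{\zeta L/2}}s+\ee .
\]
The first claim follows from~\eqref{eq:first} and the Cauchy-Schwarz inequality.

If $\theta=0$, then $R_{ij}=R_j$. Choose an $i$ that lies in at least $ct$ pairs
of $\Pc$, and keep only these pairs in $Z$. When all $V_i\equiv1$, parts (i) and
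(iii) of Lemma~\ref{lem:many} give
$\EE Z^2\le t\ee^{b+\zeta L}+CtL^2\ee^{\zeta L/2}+\ee t^2$. The second claim
follows in the same way.
\end{IEEEproof}

\subsection{The hard instances\label{app:instances}}
Here we prove (a), (c), and the case $D\epsilon^2\to0$ of (b). Write the term
of~\eqref{eq:terms} in question as $N\Lambda/(\epsilon^2J)$, with
$\Lambda=\Lambda(s^*,t^*)$ and $s^*\le t^*$. Suppose that the claim fails. Then,
along a subsequence, $\Lambda\ge cL$ and some PAC algorithm uses at most
$T=(1-\xi)N\Lambda/(\epsilon^2J)$ comparisons, for a constant $\xi\in(0,1)$. Put
\[
\bar n=2T/N,\qquad\Phi_0=(1+\xi/2)J\bar n .
\]

\subsubsection{Construction}
Draw disjoint sets $\Ac$ and $\Bc$ of sizes $s$ and $t$ uniformly at random. Give
them the qualities $x+\epsilon'$ and $x$, and give all other objects quality $0$.
In each case we shall have $s\ge s^*\ee^{-o(L)}$ and $t\ge t^*\ee^{-o(L)}$. We
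also define numbers $W_i\ge0$, independent of $(\Ac,\Bc)$, such that
\begin{equation}\label{eq:W}
\EE\Big[\frac1N\sum_iW_i\Big]\le J\bar n,\qquad
\EE\big(\Phi_{ii}(\qv)-W_i\big)_+=o(\bar n).
\end{equation}
In the second formula, $i$ is uniform in $\Ac$, or uniform in $\Bc$. The
expectations now include the algorithm's random seed and the random instance. In
particular $i$ is uniform among all objects, so $\EE n_i\le\bar n$.

\emph{Case (a).} Include all reliabilities in the seed. Each comparison can then
be treated as coming from a separate worker with a point-mass prior,
so~\eqref{eq:short} holds. Let $d$ minimize $\Ikn$ on $[0,1]$, and take
$x=\min\{d,1-\epsilon'\}$ and $s=t=\lfloor N/\ln N\rfloor$. Let $W_i$ be the sum of
$I(d;\rho)$ over the comparisons that involve $i$, where $\rho$ is the reliability
of the worker concerned. The first part of~\eqref{eq:W} holds because the
assignment is independent of the reliabilities.

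A comparison of $i$ with a non-special object contributes $I(d;\rho)+O(\epsilon)$
to $\Phi_{ii}$. Any other comparison contributes $O(1)$, and a given opponent is
special with probability at most $2s/(N-1)=o(1)$. This proves the second part.

\emph{Case (b).} By the minimax theorem, there is a law $\sigma$ on $[0,1]$ with
$\int I_r\,\dd\sigma\le rJ_D$ for all $r\le D$. Draw $d$ from $\sigma$,
independently of everything else. Take $x=\min\{d,1-\epsilon'\}$ and
$s=t=\lfloor s_2/\ln s_2\rfloor$; note that $s_2=N/m\to\infty$. Put
$W_i=\sum_kI_{n_{ik}}(d)$, with $I_0=0$. The first part of~\eqref{eq:W} follows.

Suppose that $k$ meets $i$ and no other special object. Her other answers are then
fair coin flips, whatever her reliability. So, by Lemma~\ref{lem:one},
\[
\Phi^k_{ii}=I_{n_{ik}}(q_i)\le I_{n_{ik}}(d)+Cn_{ik}\epsilon\sqrt D .
\]
She meets another special object with probability at most $4ms/(N-1)=o(1)$, and in
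that case $\Phi^k_{ii}\le Cn_{ik}$. This proves the second part.

\emph{Case (c).} Take $x=0$, $s=\lfloor s_3/\ln s_3\rfloor$ and $t=N-s$; note that
$s_3\to\infty$. Put $W_i=n_i\Jtie$, which equals $\Phi_{ii}({\bf0})$. Let $v_k$
count the comparisons of $k$ that involve $\Ac$. By~\eqref{eq:cont},
\[
\Phi_{ii}(\qv)\le W_i+C\sum_kn_{ik}\,\epsilon\sqrt{v_k}.
\]
Given $i$ and the seed, the mean of $\epsilon^2v_k$ is at most
$\epsilon^2(D+2ms/(N-1))$. This is $o(1)$, because $ms_3\epsilon^2\le ms_2=O(N)$.
Hence~\eqref{eq:W} holds.

\subsubsection{Many pairs are confusable}
Let
\[
\Uc=\{i:\ W_i+\xi Jn_i/8\le(1+\xi/4)J\bar n\}.
\]
Markov's inequality and~\eqref{eq:W} give $\EE|\Uc|\ge\xi N/10$. Members of $\Uc$
have $n_i\le10\bar n/\xi$, so the special ones are light for a suitable $C_0$. Draw
$(i,j)$ uniformly from $\Ac\times\Bc$. This is a uniform pair of distinct objects,
independent of $\Uc$. By Jensen's inequality, both lie in $\Uc$ with probability
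at least $\xi^2/100-o(1)$.

Exchanging $i$ and $j$ between $\Ac$ and $\Bc$ preserves the law of the
construction. It leaves $\Uc$ unchanged. It also leaves $\QQ_{ij}$ unchanged, since
the two objects have the same quality under that law. One of their two orders has
$\QQ_{ij}$-probability at least $1/2$. So, with probability at least
$\xi^2/200-o(1)$, both objects lie in $\Uc$ and the decoder ranks $j$ above $i$
with $\QQ_{ij}$-probability at least $1/2$.

By~\eqref{eq:W}, $\Phi_{ii}-W_i$ and $\Phi_{jj}-W_j$ are at most $\xi J\bar n/4$
with probability $1-o(1)$. The expected fraction of confusable pairs is therefore
at least $2c_0$, for a constant $c_0>0$. Hence the hypothesis of
Lemma~\ref{lem:change} holds with probability at least $c_0$.

\subsubsection{Choice of $\theta$}
Let $z$ attain the maximum in~\eqref{eq:Lambda}, and put $\alpha=\ln s^*+z$ and
$\beta=\ln t^*+\ell-z$. Since $s^*\le t^*$, the maximizer has $\alpha\le\beta$.
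With $g=\xi\sqrt\Lambda/8$ we have $\sqrt\beta\ge g$ and
\[
\sqrt a+\sqrt b=\sqrt{\Phi_0\epsilon^2/2}\le\sqrt{(1-\xi/2)\Lambda}
\le\sqrt\alpha+\sqrt\beta-2g .
\]
We can thus choose $\theta$ so that $\sqrt a\le(\sqrt\alpha-g)_+$ and
$\sqrt b\le\sqrt\beta-g$. When $s^*=t^*$, we take $\theta=1/2$. Then
$b\le\beta-g^2$, and either $\theta=0$ or $a\le\alpha-g^2$.

Fix $\zeta>0$ with $3\zeta L\le g^2$. Eventually
$\ee^{b+\zeta L}/t\le\ee^{\ell-z-\zeta L}$, and either $\theta=0$ or
$\ee^{a+\zeta L}/s\le\ee^{z-\zeta L}$. By Lemma~\ref{lem:change}, the average error
probability is at least
\[
\frac c{1+3\ee^{\ell-\zeta L}}=\delta\cdot\frac c{\delta+3\ee^{-\zeta L}},
\]
which eventually exceeds $\delta$. The instance is independent of the seed, so some
fixed instance has error probability above $\delta$. This is a contradiction.

\subsection{Case (b) when $\mu$ has a density\label{app:density}}
We modify case (b) so that no bound on $D\epsilon^2$ is needed. Let $\tau(\omega)$
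be $\omega$ plus the largest total variation distance between the laws of $\rho$
and $(1+z)\rho$, over $0\le z\le2\omega$. Dilations act continuously on integrable
functions, so $\tau(\omega)\to0$ as $\omega\to0$.

Choose $\omega_1>\omega_2>\dots\to0$ so that the intervals
$(\omega_l^3,\sqrt{\tau(\omega_l)})$ are disjoint. Let $n_0\to\infty$ so slowly
that $\epsilon/\omega_{2n_0}\to0$. Draw $\omega$ uniformly from
$\omega_{n_0+1},\dots,\omega_{2n_0}$, independently of everything else. Keep $d$,
$s$, $t$ and $W_i$ as before, but take
\[
x=\min\{\max\{d,\epsilon/\omega\},1-\epsilon'\}.
\]
Then $\epsilon'/x\le2\omega$, and $|q_i-d|\le3\epsilon/\omega$ for every special
$i$.

Call a worker \emph{shared} if she meets at least two special objects. If she meets
exactly one, say $i$, call her \emph{short} if $n_{ik}\epsilon^2\le\omega^3$,
\emph{long} if $n_{ik}\epsilon^2\ge\sqrt{\tau(\omega)}$, and \emph{medium}
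otherwise. These classes are unchanged when two objects are exchanged between $\Ac$
and $\Bc$.

Condition on the reliabilities of the shared and medium workers, and split them
into one-comparison workers as in case (a). Treat the answers of the long workers
as side information, so that they enter neither $R$ nor $\Phim$.
Then~\eqref{eq:short} holds. A worker who meets $i$ is shared with probability
$o(1)$, and medium with probability at most $1/n_0$. For a short worker,
Lemma~\ref{lem:one} gives
$I_{n_{ik}}(q_i)\le I_{n_{ik}}(d)+Cn_{ik}\sqrt\omega$. So~\eqref{eq:W} still holds.

The answers of a long worker of $i$ depend on the instance only through the law of
$\rho q_i$. Their two laws, for $q_i=x$ and $q_i=x+\epsilon'$, are therefore within
$\tau(\omega)$ in total variation. Under $\QQ_{ij}$, let each long worker of $i$ or
$j$ answer according to the normalized minimum of her two laws. This keeps
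$\QQ_{ij}$ invariant under the exchange of $i$ and $j$. Its density is
$R_{ij}V_iV_j$, where the $V_i$ are independent and have mean one. For light $i$,
\[
V_i\le(1-\tau(\omega))^{-C_0L/\sqrt{\tau(\omega)}}=\ee^{o(L)} .
\]
The rest of Appendix~\ref{app:instances} now applies, with $\theta=1/2$.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:upper}\label{app:upper}}

Fix $\xi\in(0,1)$. The sequence $J_D$ is nondecreasing and bounded. So there is a
constant $D_0$ such that replacing $D$ by $\min\{D,D_0\}$ increases $T_0$ by a
factor of at most $1+\xi$. We run PACE with this value, and may assume that $D$ is
constant. Below, $C$ and $O(\cdot)$ may depend on $F$, $\mu$ and $D$, but not on
$\eta$. We first fix $\eta$ small enough and then take the limit. All bounds are
uniform in $\qv$.

The assignment obeys both limits. It gives no worker the same pair twice if $D=1$
or the load is large. The blocks contain $T'+O(m')$ comparisons. The test answers
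add a fraction of at most $4\eta$ to this. Since $M=o(N)$, the pilot costs
$O(\eta)T_0$. The total is therefore at most $(1+\xi+O(\eta))T_0$. As $\xi$ is
arbitrary, it suffices to prove that PACE is eventually $(\epsilon,\delta)$-PAC.

\subsection{The pilot and the test pairs}
Shift the qualities so that $q_N=0$, and let $u_i=q_i-\tilde q_i$. Then
$|u_i|\le C|\widehat p_i-G(q_i)|$. With probability at least $1-\delta/4$,
\begin{equation}\label{eq:pilot}
\max_i|u_i|\le\frac{C\epsilon}{\sqrt\eta},\qquad
\max_{i\ \rm test}|u_i|\le C\eta^3\epsilon,\qquad
\frac1N\sum_i|u_i|=o(\epsilon).
\end{equation}
The first two bounds follow from Hoeffding's inequality. The same inequality gives
$\EE\exp\big(\eta L\epsilon^{-2}(\widehat p_i-G(q_i))^2\big)\le3$. Given the test
pairs, the $\widehat p_i$ are independent. So, with probability at least
$1-\delta/8$,
\[
\frac1N\sum_iu_i^2\le\frac{C\epsilon^2(N+\ell)}{\eta NL}=o(\epsilon^2),
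\]
which gives the third bound.

Suppose now that the load is large. Let $\qmed$ be a median of the qualities. Let
$U(z)$ count the objects with $|q_i-\qmed|\ge z$, and let $X(z)$ count the test
pairs whose true distance is at least $z$. With probability at least $1-\delta/4$,
\begin{equation}\label{eq:repr}
U(z)\le\frac{CN}M\big(X(z)+L\big)\qquad\text{for all }z>0 .
\end{equation}
To see this, draw the first members of all pairs, and then their partners one at a
time. The number of first members counted by $U(z)$ is hypergeometric with mean
$MU(z)/N$. Given the past, the partner of such a member lies at the median or on
its other side with probability at least $(N/2-2M)/N\ge1/3$. Chernoff bounds give
\[
\PP\Big(X(z)<\frac{MU(z)}{12N}\Big)\le2\ee^{-cMU(z)/N}.
\]
It is enough to consider the at most $N$ values $z=|q_i-\qmed|$ for which
$MU(z)/N>CL$. A union bound proves~\eqref{eq:repr}.

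From now on we condition on the test pairs and the pilot answers, and we
assume~\eqref{eq:pilot} and, for a large load, \eqref{eq:repr}. The main workers
remain independent.

Let $z_0=\max\{\epsilon/2,4\Delta\}$ and $z\ge z_0$. By~\eqref{eq:pilot}, every
pair counted by $X(z)$ has $|\tilde d_e|\ge z/2$, and $z/2$ is at least
$\epsilon/4$ and larger than $\Delta$. The index $e$ of such a pair must then
violate the first condition in~\eqref{eq:M0}. Hence $X(z)\le4/(\eta z)^2$ and, for
a large load,
\begin{equation}\label{eq:count}
U(z)\le\frac{CN}M\Big(\frac1{\eta^2z^2}+L\Big)\qquad\text{for all }z\ge z_0 .
\end{equation}

\subsection{The posterior of a worker}
Assume $\Delta>0$. The minimality of $M_0$ gives
$\eta^{-2}\le M_0\Delta^2\le2\eta^{-2}$. Let $\tilde\PP$ be the law under which the
first $M_0$ test answers of worker $k$ are generated from the estimated distances
$\tilde d_e$. Under $\tilde\PP$, the measure $\nu_k$ is the exact conditional law of
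$\rho_k$. By~\eqref{eq:pilot} and Pinsker's inequality, the total variation
distance between the true and the modified law of $(\rho_k,\nu_k)$ is at most
\begin{equation}\label{eq:tv}
C\sqrt{M_0}\,\eta^3\epsilon\le C\eta^2\epsilon/\Delta\le C\eta^2 .
\end{equation}

Let $\Sigma=\sum_{e\le M_0}\tilde d_e^{\,2}\ge\eta^{-2}$. Under $\tilde\PP$, and
given $\rho_k$, the statistic $\sum_{e\le M_0}\tilde d_ey_{e,k}$ has variance at
most $\Sigma$. Its mean has derivative at least $c\Sigma$ in $\rho_k$. Clipping the
statistic and inverting the mean gives an estimator of $\rho_k$ with mean square
error at most $C/\Sigma$. The posterior mean does at least as well, so
\[
\tilde\EE\int(\rho-\rho_k)^2\,\nu_k(\dd\rho)\le C\eta^2 .
\]
For $r\le D$ and $\dv\in[-2,2]^r$, the functions $p_\rho$ and $\dot p_\rho$ are
Lipschitz in $\rho$, and $p_\rho\ge c$. Therefore
$|I(\dv;\nu_k)-I(\dv;\rho_k)|\le C\int|\rho-\rho_k|\,\nu_k(\dd\rho)$, and
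\begin{equation}\label{eq:postinfo}
\tilde\EE\,I(\dv;\nu_k)=\sum_{l=1}^r\Ikn(d_l)+O(\eta).
\end{equation}

\subsection{Linearization of the estimates}
Fix a block of worker $k$ that contains $i$. The block is independent of
$(\rho_k,\nu_k)$. Let $\nu$ be the measure selected by~\eqref{eq:rule}. Put
$h=\sum_l\Ikn(\tilde q_i-\tilde q_{j_l})$ if the rule selects $\nu_k$, and
$h=I(\tilde\dv;\mu)$ if it selects $\mu$. With all functions evaluated at
$\tilde\dv$, define the bounded quantities
\[
a_0=\sum_\yv\psi_\nu\,p_{\rho_k},\qquad
a_1=\sum_\yv\psi_\nu\,\dot p_{\rho_k},\qquad
a_2=\sum_\yv\psi_\nu^2\,p_{\rho_k}.
\]
The true distance to opponent $j_l$ exceeds its estimate by $u_i-u_{j_l}$. Taylor's
formula and~\eqref{eq:pilot} give
\[
\EE[\psi_{ik}\mid\rho_k,\nu]=a_0+a_1u_i+O\Big(u_i^2+\sum_l|u_{j_l}|\Big),\qquad
\EE[\psi_{ik}^2\mid\rho_k,\nu]=a_2+o(1).
\]
Integrating $a_0,a_1,a_2$ over $\rho_k$ with respect to $\nu$ gives $0$,
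$I(\tilde\dv;\nu)$ and $I(\tilde\dv;\nu)$. So, if the rule selects $\mu$, their
means are exactly $0$, $h$ and $h$.

Suppose that the rule selects $\nu_k$. By~\eqref{eq:tv} and~\eqref{eq:postinfo},
$a_1$ and $a_2$ have mean $h+O(\eta)$. All reliabilities give the same law at
distance zero, so
\[
|a_0|=\Big|\sum_\yv\psi_\nu\,(p_{\rho_k}-p_\nu)\Big|\le C\|\tilde\dv\|_\infty\le C\Delta/\eta .
\]
Since $\tilde\EE a_0=0$, \eqref{eq:tv} gives
$|\EE a_0|\le C(\Delta/\eta)(\eta^2\epsilon/\Delta)=C\eta\epsilon$. In both cases,
given the block,
\begin{equation}\label{eq:block}
\EE\psi_{ik}=hu_i+O\Big(\sqrt\eta\,\epsilon+\sum_l|u_{j_l}|\Big),\qquad
\EE\psi_{ik}^2=h+O(\eta).
\end{equation}

Let $\bar n=2T'/N$. The expected number of workers of type $r$ who meet $i$ is
$\pi_r\bar n/r+o(\bar n)$. Define
\[
H_i=\sum_r\frac{\pi_r}r\,\EE_r[h],
\]
where $\EE_r$ averages over the opponents of $i$ in a block of type $r$. Each
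opponent is uniform among the other ordinary objects. By~\eqref{eq:pilot}
and~\eqref{eq:block},
\begin{equation}\label{eq:sums}
\sum_k\EE\psi_{ik}=\bar n\big(H_iu_i+O(\sqrt\eta\,\epsilon)\big),\qquad
\sum_k\EE\psi_{ik}^2=\bar n\big(H_i+O(\eta)\big).
\end{equation}
Clearly $H_i\le C$. Appendix~\ref{app:cover} shows directly from the definition
that $H_i\ge J_D-C\eta\ge c$. Put
\[
Z_i=\frac1{\bar nH_i}\sum_k(\psi_{ik}-\EE\psi_{ik})
\]
for ordinary objects, and $Z_i=0$ for test objects.

The $\psi_{ik}$ are bounded, and $\bar n$ is of order $L/\epsilon^2$. By
Bernstein's inequality, with probability $1-o(\delta)$ all ordinary objects have
$|Z_i|\le C\epsilon$ and $\sum_k\psi_{ik}^2=\bar n(H_i+O(\eta))$. On this event,
\eqref{eq:onestep}, \eqref{eq:pilot} and~\eqref{eq:sums} give
\[
\widehat q_i=q_i+Z_i+O(\sqrt\eta\,\epsilon)\qquad\text{for all }i .
\]
An error therefore requires a \emph{critical} pair, meaning one with
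$\epsilon<q_i-q_j\le C\epsilon$, such that
\begin{equation}\label{eq:bad}
Z_j-Z_i\ge(1-C\sqrt\eta)\epsilon .
\end{equation}

\subsection{Covering the critical pairs\label{app:cover}}
Consider the triples $(s^*,t^*,J)$ given by
\[
(N,N,\Jkn),\qquad(s_2,s_2,J_D),\qquad(s_3,N,\Jtie),\qquad(N,s_3,\Jtie).
\]
Call a product $\Xc\times\Yc$ \emph{safe} if, for one of these triples,
$|\Xc|\le s^*\ee^{o(L)}$, $|\Yc|\le t^*\ee^{o(L)}$, and $H_i\ge J-C\eta$ for all
ordinary $i\in\Xc\cup\Yc$. We show that at most four safe products cover all
critical pairs. Note that every estimated distance has absolute value at most
$1+o(1)$.

\emph{Small load.} Here $h=I_r(\tilde q_i-\tilde q_j)$, and the law of the opponent
$j$ does not depend on $r$. So $H_i\ge J_D-o(1)$. Also,
$N/s_2=\min\{m,N\}=O(L^3)$. The product of the whole set of objects with itself is
safe.

\emph{Large load with $\Delta>2\eta$.} Rule~\eqref{eq:rule} always selects $\nu_k$,
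so $H_i\ge\Jkn-o(1)$. The whole product is again safe.

\emph{Large load with $\Delta\le2\eta$.} Write $x_i=|q_i-\qmed|$ and define
\[
\Xc_{\rm far}=\{x_i\ge8\eta\},\quad\Xc_{\rm near}=\{x_i\le9\eta\},\quad
\Xc_{\rm out}=\{z_0\le x_i\le9\eta\},\quad\Xc_{\rm core}=\{x_i<z_0\}.
\]
We have $N/m'\le2s_2\ln N$ and $m'\ge L^2$. So~\eqref{eq:count} gives
\[
|\Xc_{\rm far}|\le s_2\ee^{o(L)},\qquad|\Xc_{\rm far}|=o(N),\qquad
|\Xc_{\rm out}|\le s_3\ee^{o(L)} .
\]
With probability $1-o(1)$, all opponents of $i$ in a block lie within $8\eta$ of the
median. In that case $h\ge I_r(x_i)-C\eta$ under either branch of~\eqref{eq:rule},
because $r\Ikn\ge I_r$ and both branches are Lipschitz in $\tilde\dv$. Hence
$H_i\ge J_D-C\eta$ for all ordinary $i$, and $H_i\ge\Jtie-C\eta$ on
$\Xc_{\rm near}$. The products
\[
\Xc_{\rm far}\times\Xc_{\rm far},\qquad\Xc_{\rm out}\times\Xc_{\rm near},\qquad
\Xc_{\rm near}\times\Xc_{\rm out}
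\]
are thus safe.

A critical pair that they do not cover has both objects in $\Xc_{\rm core}$. If such
a pair exists, then $2z_0>\epsilon$, so $z_0=4\Delta$ and $\Delta\ge\epsilon/4$.
By~\eqref{eq:count} and $M\Delta^2\ge\eta^{-2}$,
\[
U\big(\Delta/(2\eta)\big)\le(C\eta^2+o(1))N .
\]
So, for $i\in\Xc_{\rm core}$, a block has
\[
\|\tilde\dv\|_\infty\le4\Delta+\frac\Delta{2\eta}+\frac{C\epsilon}{\sqrt\eta}<\frac\Delta\eta
\]
with probability $1-O(\eta)$. The rule then selects $\nu_k$. Thus
$H_i\ge\Jkn-C\eta$, and $\Xc_{\rm core}\times\Xc_{\rm core}$ is safe.

\subsection{The error probability}
Fix a safe product $\Xc\times\Yc$ with triple $(s^*,t^*,J)$, and take distinct
$i\in\Xc$ and $j\in\Yc$. The blocks of a worker cover a uniform set of $o(N)$
ordinary objects. She therefore meets two given ordinary objects with a probability
that is $o(1)$ times the probability that she meets the first. Hence
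${\rm Cov}(Z_i,Z_j)=o(1/\bar n)$. By~\eqref{eq:sums}, both variances are at most
$(1+C\eta)/(\bar nJ)$.

For $\alpha,\beta\in[0,\epsilon]$, the variable $\beta Z_j-\alpha Z_i$ is a sum of
independent centered terms of size $O(\epsilon/\bar n)$. Bernstein's inequality at
level $\alpha^2+\beta^2$ gives
\begin{equation}\label{eq:joint}
\PP\big((-Z_i)_+\ge\alpha,\ (Z_j)_+\ge\beta\big)
\le\exp\Big(-(1-C\eta)\,\bar nJ\,\frac{\alpha^2+\beta^2}2\Big).
\end{equation}
Taking $\alpha=0$ or $\beta=0$ gives the bound for a single object.

Let $\epsilon_1$ be the right side of~\eqref{eq:bad} divided by $1+\eta$.
If~\eqref{eq:bad} holds, then $(-Z_i)_+\ge\theta\epsilon_1$ and
$(Z_j)_+\ge(1-\theta)\epsilon_1$ for some $\theta\in\{0,\eta,2\eta,\dots,1\}$. Fix
$\theta$ and put $A=(1-C\eta)\bar nJ\epsilon_1^2/2$. We may take a union bound
in~\eqref{eq:joint} over $i$ alone, over $j$ alone, or over both. So the probability
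that some pair in $\Xc\times\Yc$ has these deviations is at most $\ee^{-E}$, where
\[
E=\big(A\theta^2-\ln|\Xc|\big)_++\big(A(1-\theta)^2-\ln|\Yc|\big)_+ .
\]

For small $\eta$ we have $A\ge(1+\xi/2)T_0\epsilon^2J/N$. Moreover,
$T_0\epsilon^2J/N\ge\max\{\Lambda(s^*,t^*),cL\}$ by~\eqref{eq:terms}. Hence, for a
constant $c_1>0$,
\begin{equation}\label{eq:gap}
\sqrt A\ge\sqrt{\Lambda(s^*,t^*)}+c_1\sqrt L .
\end{equation}
Let $\zeta=c_1^2/16$, and suppose that $E\le\ell+\zeta L$. Then, eventually, there is
a $z\in[0,\ell]$ with
\[
A\theta^2\le\ln s^*+z+2\zeta L,\qquad A(1-\theta)^2\le\ln t^*+\ell-z+2\zeta L .
\]
Adding the square roots gives $\sqrt A\le\sqrt{\Lambda(s^*,t^*)}+2\sqrt{2\zeta L}$,
which contradicts~\eqref{eq:gap}. Thus $\ee^{-E}\le\delta\ee^{-\zeta L}=o(\delta)$.

There are at most four products and $1+1/\eta$ values of $\theta$. Adding the failure
probabilities of~\eqref{eq:pilot} and~\eqref{eq:repr}, the error probability of PACE
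is at most $\delta/2+o(\delta)$, which is eventually below $\delta$.

Finally, suppose that the reliabilities are revealed. Use the small-load assignment
with $D=1$ and $T'=(1+\xi)T_1$, and use $\psi_{\rho_k}$ in place of~\eqref{eq:rule}.
Then~\eqref{eq:block} holds with $h=\Ikn(\tilde q_i-\tilde q_j)$, so
$H_i\ge\Jkn-o(1)$. The argument above applies with $T_1$ in place of $T_0$ and the
single triple $(N,N,\Jkn)$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{ren} W. Ren, J. Liu, and N. B. Shroff, ``PAC ranking from pairwise and
listwise queries: Lower bounds and upper bounds,'' arXiv:1806.02970, 2018.

\bibitem{saha} A. Saha and A. Gopalan, ``Active ranking with subset-wise
preferences,'' in \emph{Proc. AISTATS}, 2019, pp. 3312--3321.

\bibitem{ls} E. Christoforou, A. Nordio, A. Tarable, and E. Leonardi, ``Ranking a
set of objects: A graph based least-square approach,'' \emph{IEEE Trans. Netw. Sci.
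Eng.}, vol. 8, no. 1, pp. 803--813, 2021.

\bibitem{cgz} P. Chen, C. Gao, and A. Y. Zhang, ``Partial recovery for top-$k$
ranking: Optimality of MLE and sub-optimality of spectral method,''
arXiv:2006.16485, 2020.

\bibitem{jin} T. Jin, P. Xu, Q. Gu, and F. Farnoud, ``Rank aggregation via
heterogeneous Thurstone preference models,'' in \emph{Proc. AAAI}, 2020;
arXiv:1912.01211.

\bibitem{xu} M. Xu, X. Tan, J. Wu, and D. Zhou, ``A judge-aware ranking framework
for evaluating large language models without ground truth,'' arXiv:2601.21817, 2026.

\bibitem{yu} S. Yu, Y. Wang, Y. Chen, G. Li, and J.-H. Du, ``Heterogeneous
judge-aware ranking with sensitivity, disagreement, and confidence,''
arXiv:2605.05073, 2026.

\bibitem{shejole} K. S. Shejole, T. Agarwal, A. Agarwal, and A. Ghosh, ``Finding the
signal in the spam: Jointly learning rewards and worker reliability from pairwise
comparisons,'' arXiv:2608.10045, 2026.

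\bibitem{wu} Y. Wu, T. Jin, H. Lou, P. Xu, F. Farnoud, and Q. Gu, ``Adaptive
sampling for heterogeneous rank aggregation from noisy pairwise comparisons,'' in
\emph{Proc. AISTATS}, 2022; arXiv:2110.04136.

\bibitem{aiyer} S. Aiyer and H. Shao, ``How many repeated pairwise comparisons are
needed for ranking under heterogeneity?'' arXiv:2610.10795, 2026.

\bibitem{quite} A. Nordio, A. Tarable, and E. Leonardi, ``Ranking a set of objects
using heterogeneous workers: QUITE an easy problem,'' \emph{IEEE Trans. Netw. Sci.
Eng.}, vol. 12, no. 6, pp. 4741--4756, 2025. We refer to the preprint
arXiv:2310.02016.

\bibitem{vdv} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge
University Press, 1998.

\bibitem{chensuh} Y. Chen and C. Suh, ``Spectral MLE: Top-$K$ rank aggregation from
pairwise comparisons,'' in \emph{Proc. ICML}, 2015, pp. 371--380.

\bibitem{crowdbt} X. Chen, P. N. Bennett, K. Collins-Thompson, and E. Horvitz,
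``Pairwise ranking aggregation in a crowdsourced setting,'' in \emph{Proc. WSDM},
2013.

\bibitem{ingster} Y. I. Ingster and I. A. Suslina, \emph{Nonparametric
Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.

\end{thebibliography}

\end{document}
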